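# Long-Run Planning under the Credal Semantics: Approximable from Observed Facts, Not from Observed States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with finite probabilistic logic programs with point-valued facts and rewards in $[0,1]$, when the credal semantics is applied to the whole trajectory rather than to one transition at a time. Bellman's equation then gives only an upper bound on the Γ-maximin value. Whether the optimal long-run average reward can be approximated depends on what the policy observes. If it observes every state but not the probabilistic facts, no algorithm can tell a value near 1 from a value near 0. If it observes the facts, with or without the states, then the value can be approximated to any precision and a near-optimal finite-memory policy can be computed, with no ergodicity assumption. The second result rests on an effective convergence theorem for controlled products of random min-plus matrices. We also show that convergence can be logarithmically slow when only facts are observed, and that two-stage planning from observed states is already NEXP-complete.

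**Keywords:** Markov decision processes; MDPST; probabilistic logic programming; credal semantics; random sets; min-plus algebra; computability.

## 1. Introduction

A planning language must say what is left to chance, what is left unspecified, and how the two are related over time. PPDDL (Younes and Littman, 2004) and RDDL (Sanner, 2010) leave all uncertainty to chance. Markov Decision Processes with Set-valued Transitions (MDPSTs) let chance select a set of states and leave the choice within that set unspecified (Trevizan et al., 2007). Bueno et al. (2017) showed that MDPSTs arise from probabilistic logic programs under the credal semantics (Lukasiewicz, 2007; Cozman and Mauá, 2017). Probabilistic facts supply the chance, and multiple stable models supply the unspecified choice. They studied the complexity of inference about one transition and proposed to chain transitions with a Bellman equation.

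Chaining adds an assumption that is not part of the credal semantics: later facts must be independent of the stable models selected earlier. This is doubtful when the selection stands for causes that the program does not model. The assumption disappears if we write out the program for $H$ stages and give the credal semantics to that single program. The stages are then combined as independent random sets (Dempster, 1967; Couso et al., 2000), and a Γ-maximin planner faces an opponent who knows the future facts.

In this paper we determine when long-run planning is possible under this semantics, for finite programs with point-valued facts. The table shows whether an algorithm can approximate the optimal average reward.

| | Facts not observed | Facts observed |
|---|---|---|
| **States not observed** | No (Madani et al., 2003) | Yes (Theorem 4) |
| **States observed** | No (Theorem 2) | Yes (Theorem 4) |

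Observing the state, which is what makes ordinary MDPs and MDPSTs solvable, is therefore neither sufficient nor necessary. The negative result needs only two actions and one nondeterministic transition. The positive result holds for every consistent program of this kind, although its running time is far from practical.

The positive result concerns the best growth rate of a product of min-plus matrices whose factors are chosen partly by a controller and partly at random. The closest earlier work has only one of these two ingredients. Without randomness, approximation is possible by the work of Colcombet and Daviaud (2013), while exact comparison is undecidable (Daviaud et al., 2017). Without control, the rate is a Lyapunov exponent (Blondel et al., 2000), and Michaliszyn and Otop (2020) give approximation algorithms in the language of weighted automata. We know of no earlier result for the combination. As for decision making, Azzolini et al. (2024) treat one-shot decisions under the credal semantics, and Fargier et al. (2011) treat finite decision trees in which backward induction fails. Knowledge of future noise is also the basis of information relaxations (Brown et al., 2010), where it is given to the planner.

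Section 2 collects background, and Section 3 defines the semantics of a whole plan. Section 4 proves the hardness results. Section 5 proves the convergence theorem and derives the planning algorithm, and Section 6 lists open questions.

## 2. Background

We recall how programs specify set-valued transitions, and then two standard tools.

### 2.1 MDP-PROBLOG programs and MDPSTs

A ground probabilistic logic program consists of rules and independent probabilistic facts $\alpha::f$. A *total choice* $\theta$ assigns truth values to these facts and has probability $\mu(\theta)$. We assume that every total choice has a stable model. The **credal semantics** is the set of distributions that spread each mass $\mu(\theta)$ over the stable models of $\theta$. The lower expectation of a function $u$ is thus

$$\sum_\theta \mu(\theta)\min\{u(I): I \text{ is a stable model for }\theta\}. \tag{1}$$

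An MDP-PROBLOG program declares state fluents and action fluents, derives next-state fluents from current ones, and attaches rewards (Bueno et al., 2017). We use it through the following data, which we call a **model**:

- finite sets $\mathcal S$ of states and $\mathcal A$ of actions, and an initial state $s_0$;
- a finite set $\Theta$ of total choices with positive rational probabilities $\mu(\theta)$;
- nonempty sets $F(s,a,\theta)$ of the next states that occur in stable models;
- rational rewards $\mathcal R(s,a,s')$, scaled to lie in $[0,1]$.

Every model comes from a program without disjunction. Encode $\theta$ by the position of the first true fact in a list. For each $s'\in F(s,a,\theta)$, derive $\mathsf{next}(s')$ from the description of $(s,a,\theta)$ and the literals $\mathit{not}\ \mathsf{next}(s'')$ for the other members $s''$ of the set. Let $\mathsf{next}(s')$ set the fluents, and make unused valuations absorbing.

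The total reward of the associated MDPST over $H$ stages is given by $U_0=0$ and

$$U_{H+1}(s)=\max_{a}\sum_\theta\mu(\theta)\min_{s'\in F(s,a,\theta)}\big(\mathcal R(s,a,s')+U_H(s')\big). \tag{2}$$

### 2.2 End components and probabilistic automata

We will use auxiliary MDPs, whose states and actions we call *modes* and *controls*. An *end component* is a set of modes, each with a nonempty set of controls, such that these controls never leave the set and allow each of its modes to be reached from every other (de Alfaro, 1997). Maximal end components (MECs) are disjoint. An *exit* is a control that belongs to no MEC.

**Lemma 1** *Suppose an MDP has at most $M$ modes and its nonzero transition probabilities are at least $\mu_0$. Let $\kappa\ge M\mu_0^{-M}$.*

*(a) Inside an end component, any mode can be reached from any other in expected time at most $\kappa$.*

*(b) Under any policy, the expected number of exits is at most $\kappa$.*

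**Proof** For (a), try repeatedly to follow a shortest path. Each attempt takes at most $M$ steps and succeeds with probability at least $\mu_0^M$.

For (b), collapse each MEC to a node. The nodes can be ordered so that every exit has an earlier successor. Otherwise, at some point each unordered node would have an exit that stays among the unordered nodes, and we would obtain an end component containing an exit. So from any history, with probability at least $\mu_0^M$, fewer than $M$ further exits occur. ■

We also need the following theorem of Condon and Lipton (1989), in the form given by Madani et al. (2003).

**Fact** *Fix a rational $\eta\in(0,1/2)$. Given a probabilistic finite automaton with rational probabilities, it is undecidable whether it accepts some word with probability at least $1-\eta$ or accepts every word with probability at most $\eta$, even when one of the two is promised.*

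## 3. The Credal Semantics of a Whole Plan

A *full policy* chooses the action $a_t$ as a function of the states $s_0,\dots,s_t$ and the past total choices $\theta_1,\dots,\theta_t$. A *state policy* uses only the states, and a *fact policy* uses only the total choices. A *trajectory* for a policy $\pi$ and a sequence $\theta_1,\theta_2,\dots$ starts at $s_0$, takes its actions from $\pi$, and satisfies $s_{t+1}\in F(s_t,a_t,\theta_{t+1})$.

Take $H$ copies of the transition program with fresh probabilistic facts, and add acyclic rules that compute the actions of $\pi$. By the splitting theorem (Lifschitz and Turner, 1994), the stable models of this program are built stage by stage, so they describe exactly the trajectories. By (1), the lower expected average reward is

$$V_H^\pi=\frac1H\,\mathbb E_{\theta_1,\dots,\theta_H}\Big[\min_{\text{trajectories}}\ \sum_{t<H}\mathcal R(s_t,a_t,s_{t+1})\Big]. \tag{3}$$

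The **long-run value** of a class of policies is $g=\sup_\pi\liminf_{H\to\infty}V_H^\pi$, where $\pi$ ranges over the class.

One of the trajectories in (3) follows the minimizers in (2), so $HV_H^\pi\le U_H(s_0)$. The inequality can be strict, and the two criteria can rank policies differently.

**Example 1** *At each stage one item is sold, to Ann or to Bob. We advertise either on the radio or on the web, and a fair coin decides which channel works:*

$$\begin{aligned}
&\mathsf{buys}(ann,1) \text{ :- } \mathit{not}\ \mathsf{buys}(bob,1). && \mathsf{buys}(bob,1) \text{ :- } \mathit{not}\ \mathsf{buys}(ann,1).\\
&\mathsf{success}(1) \text{ :- } \mathsf{radio},\ \mathsf{trend}. && \mathsf{success}(1) \text{ :- } \mathit{not}\ \mathsf{radio},\ \mathit{not}\ \mathsf{trend}.\\
&0.5::\mathsf{trend}.
\end{aligned}$$

*Success pays $0.9$. A further $0.1$ is paid for using the current buyer's favorite channel, which is the radio for Ann and the web for Bob. Equation (2) recommends the favorite channel and promises $0.55$ per stage. Under (3) that policy guarantees only $0.1$ in the long run, because in some stable model each buyer's favorite channel is the one about to fail. Always using the radio guarantees $0.45$.*

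Thus the actions taken on different trajectories must be coordinated, so that their failures fall on the same total choices.

## 4. The Complexity of Planning from Observed States

Trajectories that cannot see each other behave like agents in decentralized control (Bernstein et al., 2002). We exploit this first for short horizons and then for the long run.

### 4.1 Finite horizons

For $H$ in unary, a depth-first evaluation of (2) takes polynomial space. The corresponding problem for (3) is as follows.

**Theorem 1** *Given a consistent ground program, a horizon $H$ in unary and a rational $\lambda$, deciding whether some state policy has $V_H^\pi\ge\lambda$ is NEXP-complete. It is NEXP-hard already for $H=2$. The same holds for full policies.*

**Proof** For membership, guess the exponentially large table of $\pi$ and evaluate (3) by enumeration.

For hardness we use 3-colorability of a graph whose adjacency relation is given by a circuit, which is NEXP-complete (Papadimitriou and Yannakakis, 1986). In the first stage, negative cycles select an arbitrary vertex $v$ bit by bit, with reward 0. In the second stage the action is a color $a$. The facts select two vertices $u_1,u_2$ and an ordered pair $(c_1,c_2)$ of distinct colors, uniformly and independently. Acyclic rules evaluate the circuit and set a reward of 0 or 1:

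- If $u_1u_2$ is an edge, the reward is 1 unless $v=u_i$ and $a\ne c_i$ for some $i$.
- If $u_1u_2$ is not an edge, the reward is 1 exactly when $(c_1,c_2)=(1,2)$.

A state policy is a coloring. Given $u_1,u_2$, all trajectories earn 1 with probability $1/6$, unless $u_1u_2$ is a monochromatic edge, in which case the probability is 0. So $V_2^\pi\ge1/12$ is possible exactly when the graph is 3-colorable. A full policy only averages over colorings indexed by $\theta_1$. ■

### 4.2 The long run

**Theorem 2** *Fix a rational $\varepsilon\in(0,1/2)$. It is undecidable whether the long-run value of a model over state policies is at least $1-\varepsilon$ or at most $\varepsilon$, even when one of the two is promised. This holds for models with two actions and rewards in $\{0,1\}$ in which only the first transition is nondeterministic.*

The construction is a version of the coordinated attack problem (see Halpern and Tuttle, 1993). Every trajectory must take a small risk, and the risks add up unless they are taken at the same moment.

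**Proof** Let $p=1-\varepsilon/2$, choose $L\ge2$ with $p^L\le\varepsilon/2$, and put $\eta=\varepsilon/L^2$. Take an automaton as in the Fact, with alphabet $\Sigma$ and initial state $z_0$.

A total choice has the following independent parts: a uniform letter $c\in\Sigma\cup\{\#\}$, a bit $\xi$ that equals 1 with probability $p$, and random tables $\zeta_1,\dots,\zeta_L$. Each entry $\zeta_i(z,c)$ is distributed as the successor of $z$ on the letter $c$ in the automaton.

The states are $s_0$, two absorbing states $\mathsf{win}$ and $\mathsf{lose}$, and the triples $(i,z,c)$ with $1\le i\le L$. From $s_0$ the reachable set is $\{(i,z_0,\#):1\le i\le L\}$. The actions are $\mathsf{go}$ and $\mathsf{stop}$. If $z$ is accepting, $\mathsf{stop}$ leads from $(i,z,\cdot)$ to $\mathsf{win}$ when $\xi=1$ and to $\mathsf{lose}$ otherwise. In all other cases the next state is $(i,\zeta_i(z,c),c)$ when $c\in\Sigma$, and $(i,z_0,\#)$ when $c=\#$. The reward is 1 in $\mathsf{win}$ and 0 elsewhere.

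For each sequence of total choices there are exactly $L$ trajectories. Let $z_i(t)$ be the state of the $i$th copy of the automaton at time $t$, defined as if no trajectory ever stopped. Given the letters, the copies are independent, and each has read the word since the last $\#$.

Suppose a word $w$ is accepted with probability at least $1-\eta$. Consider the state policy that plays $\mathsf{stop}$ whenever the letters since the last $\#$ spell $w$. This happens at a finite time almost surely. On the first such occasion, all trajectories move to $\mathsf{win}$ with probability at least $p(1-L\eta)\ge1-\varepsilon$. Hence $g\ge1-\varepsilon$.

Suppose instead that every word is accepted with probability at most $\eta$, and fix a state policy. Let $\tau_i$ be the time at which trajectory $i$ plays $\mathsf{stop}$ in an accepting state, or $\infty$ if it never does. It is a function of the letters and the tables $\zeta_i$ alone. Conditioning on the letters gives, for $i\ne j$,

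$$\mathbb P(\tau_i=\tau_j<\infty)\le\sum_t\mathbb P\big(\tau_i=t,\ z_j(t)\text{ is accepting}\big)\le\eta .$$

The bits $\xi$ are independent of all the $\tau_i$. If these times are finite and distinct, all trajectories reach $\mathsf{win}$ with probability $p^L$. The minimum in (3) is zero unless all of them do. So $V_H^\pi\le p^L+L^2\eta/2\le\varepsilon$ for every $H$. ■

If the automaton accepts any word with positive probability, a full policy can wait until all copies accept, and so obtains $p$. Seeing the facts can therefore raise the value from almost 0 to almost 1.

## 5. Dynamic Programming from Observed Facts

A planner who sees the facts can maintain, for every state, the least reward accumulated on a trajectory that ends there. The differences between these numbers are unbounded, and the planner can store them and spend them later. We show that large differences can be shrunk at a small loss. When the numbers fall into widely separated groups, each group evolves as a smaller system, and this allows an induction. We first set up systems general enough for that induction.

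### 5.1 Controlled random min-plus systems

Fix $\Theta$ and $\mu$, and let $\mu_0=\min_\theta\mu(\theta)$. A **block system** with $k$ blocks has finitely many modes. Each mode $q$ has a finite nonempty set of controls and a set of at most $n$ *coordinates*, partitioned into $k$ nonempty numbered *blocks*. A mode $q$, a control and a total choice determine the next mode $q'$ and a set of arcs from the coordinates of $q$ to those of $q'$. Arcs have weights in $[0,1]$ and preserve the block number. Every coordinate of $q'$ has an incoming arc.

A *configuration* $(q,x)$ gives a real value to each coordinate of $q$. One step draws a fresh $\theta$ from $\mu$ and sets

$$x'(j)=\min_{i\to j}\big(x(i)+\text{weight}(i\to j)\big).$$

This map is monotone and commutes with adding a constant to a block. Block minima never decrease, and block maxima grow by at most 1. So the *spread* $\mathrm{sp}(x)$, the largest difference between two coordinates of one block, grows by at most 1 per step.

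For a probability vector $w$ on the blocks, let $m(x)$ be the $w$-weighted average of the block minima. Let $v_T(q)$ be the maximum of $\mathbb E\,m(x_T)$ from the configuration $(q,0)$, over policies that see the past total choices. We allow private randomization, which does not change $v_T(q)$. The system is *communicating* if its modes and controls form a single end component.

**Theorem 3** *Given $n$, $M$, $\mu_0$ and a rational $\delta\in(0,1)$, put $M'=Mn^{n(n+1)}$ and $\kappa=\lceil M'\mu_0^{-M'}\rceil$. One can compute an integer $T^*\le\exp\big((2^n\kappa/\delta)^{O(1)}\big)$ with the following property. In every communicating block system with at most $M$ modes and at most $n$ coordinates per mode,*

$$\big|v_T(q)/T-v_{T'}(q')/T'\big|\le\delta$$

*for all $w$, all modes $q,q'$ and all $T,T'\ge T^*$.*

### 5.2 Proof of Theorem 3

Call a communicating system with $k$ blocks *admissible* if it has at most $Mn^{nk}$ modes. We use downward induction on $k$.

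Let $\varepsilon\le1/10$ be the inverse of an integer. Assume that the conclusion holds with accuracy $\varepsilon$, from horizon $T_0$ on, for all admissible systems with more than $k$ blocks. For $k=n$ there are no such systems, and we take $T_0=1$. Define the integers

$$K=\frac{T_0+\kappa}{\varepsilon},\qquad J=\frac{\kappa+n^2}{\varepsilon^2},\qquad B=\frac{8J}{\varepsilon},\qquad N=\frac{n^2J}{\varepsilon^2},\qquad \Lambda=9JKB^N .$$

Fix an admissible system with $k$ blocks and a vector $w$. We will find a number $c$ such that

$$(c-4\varepsilon)T\le v_T(q)\le(c+16\varepsilon)T\qquad\text{for all } q \text{ and all } T\ge\Lambda/\varepsilon. \tag{4}$$

This gives accuracy $20\varepsilon$, from horizon $\Lambda/\varepsilon\ge T_0$ on, for all admissible systems with at least $k$ blocks. Starting from $\varepsilon=1/(20^n\lceil1/\delta\rceil)$ and applying this step $n$ times proves the theorem, because each step multiplies the horizon by at most $\exp((2^n\kappa/\delta)^{O(1)})$.

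**Narrow runs.** A *narrow run* follows a randomized policy until a stopping time $\tau$ of finite mean. At the start and after each step it may lower any coordinates, and after doing so its spread must be at most $\Lambda$. One way to lower is to ignore the weights of the step just taken, and we call the result a *bare step*. A bare step neither increases the spread nor decreases a block minimum. Define

$$c=\sup\frac{\mathbb E\,m(y_\tau)}{\mathbb E\tau+\kappa},\qquad h(q,y)=\sup\ \mathbb E\big[m(y_\tau)-c\tau\big].$$

The first supremum is over narrow runs from any configuration $(q,0)$, so $0\le c\le1$. The second is over narrow runs from $(q,y)$, where $\mathrm{sp}(y)\le\Lambda$.

Adding constants to the blocks changes $h$ exactly as it changes $m$. Also $h(q,0)\le c\kappa$, and $y$ can be obtained by lowering the vector of its block maxima. Hence

$$m(y)\le h(q,y)\le m(y)+\mathrm{sp}(y)+\kappa. \tag{5}$$

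Since runs can be concatenated, every narrow run from $(q,y)$ satisfies

$$h(q,y)\ge\mathbb E\big[h(q_\tau,y_\tau)-c\tau\big]. \tag{6}$$

**The lower bound in (4).** Let $\bar v_T=\max_qv_T(q)$. Pad a narrow run from $(q,0)$ with bare steps until its length is a multiple of $T$. Each segment of $T$ steps raises $m$ by at most $\bar v_T+\Lambda$ in conditional expectation, so

$$\mathbb E\,m(y_\tau)\le(\bar v_T+\Lambda)(\mathbb E\tau/T+1).$$

Apply this to many successive copies of one run. After each copy, lower every block to its minimum and return to the starting mode by bare steps, in expected time at most $\kappa$. Letting the number of copies grow gives $\bar v_T\ge cT-\Lambda$ for every $T$.

Now let $T\ge\Lambda/\varepsilon$ and $T'=T-\lceil\varepsilon T\rceil$. From any mode, we reach a mode attaining $\bar v_{T'}$ within $\lceil\varepsilon T\rceil$ steps with probability at least $1-\kappa/(\varepsilon T)\ge1-\varepsilon$. Since $m$ never decreases, $v_T(q)\ge(1-\varepsilon)\bar v_{T'}\ge(c-4\varepsilon)T$.

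**Shrinking one round.** Let $d\ge K$ be an integer, and put $D=Jd$ and $\rho=K/d$. A configuration is *separated* if no two coordinates of one block differ by an amount in $(2\varepsilon d,3D]$.

A *round* follows a policy for a fixed number of steps, at most $D$, from $(q,x)$ to a random configuration $(q',x')$. It is *good* if it has exactly $D$ steps, is separated at each of its *boundaries* $0,d,\dots,Jd$, and ends with $\mathrm{sp}(x')>4D$. Otherwise it is *bad*.

**Lemma 2** *Let $\Psi(q,x)=h(q,\rho x)/\rho$. If $\rho\,\mathrm{sp}(x)\le\Lambda-JK$, then every round from $(q,x)$ satisfies*

$$\mathbb E\,\Psi(q',x')\le\Psi(q,x)+(c+10\varepsilon)D+2D\,\mathbb P(\text{bad}).$$

**Proof** *Labels.* Call the round *regular* if it has $D$ steps and $x$ is separated. In that case "differ by at most $2\varepsilon d$" is an equivalence relation on each block, since $4\varepsilon d\le3D$, and we take its classes as *clusters*. Otherwise the clusters are the classes of equal values in each block. Give the clusters distinct labels from $\{1,\dots,n\}$, increasing with value inside each block. Let $a_\ell$ be the least value in cluster $\ell$.

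At each step, a coordinate inherits the least label among the tails of its incoming arcs. An arc is *kept* if its two ends have the same label. The pairs (mode, labeling) form an MDP with at most $M'$ modes, so Lemma 1 applies to it. In the rest of this proof, MECs and exits refer to this labeled MDP.

The set of labels in use can only shrink, so it is constant on each MEC. Each MEC, with its kept arcs, is therefore a communicating block system with one block per label. If it has more than $k$ labels, it is admissible and the induction hypothesis applies.

*A narrow run that simulates the round.* Split the round into *phases* of $d$ steps, the last possibly shorter. We build a narrow run from $(q,\rho x)$, with the same initial labels, that simulates the round privately.

- When the simulated policy picks a control that is not an exit, the run draws $\theta$ privately and advances only the simulation.
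- When it picks an exit, the run travels by bare steps, inside the current MEC, to the labeled mode of the simulation. It then applies the exit as a bare step and passes the observed $\theta$ to the simulation.
- At the end of each phase, the run again travels by bare steps to the labeled mode of the simulation.

The two labeled modes always coincide or share a MEC, so these trips are possible. The simulation receives fresh draws from $\mu$, so it has the law of the round. Let $X$ be its number of exits. Then $\mathbb EX\le\kappa$.

If the round is regular, then before each phase that starts in a MEC $C$ with more than $k$ labels, the run also makes $K$ ordinary steps inside $C$. To choose them, consider the policy that follows the simulated one until its first exit in this phase and uses fixed controls of $C$ from then on. Run it in the block system $C$ for $d$ steps from the zero vector, on the total choices of the simulated phase. Let $G$ be the resulting vector of block minima.

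By the induction hypothesis, for each weighting of the labels, some $K$-step policy in $C$ achieves a weighted expected gain at least that of $\rho\,\mathbb EG$ minus $\varepsilon K$. The expected vectors of block minima of randomized $K$-step policies form a polytope. By the minimax theorem, a single such policy has a vector $\tilde G$ of block minima with

$$\mathbb E\tilde G_\ell\ge\rho\,\mathbb EG_\ell-\varepsilon K\qquad\text{for every label }\ell,$$

where expectations are conditional on the past. The run uses this policy. In all other phases, and for labels no longer in use, put $G_\ell=\tilde G_\ell=0$.

The run makes at most $JK=\rho D$ ordinary steps, so its spread stays at most $\Lambda$. It also makes at most $J+X$ trips and $X$ exits, so

$$\mathbb E\tau\le JK+\kappa(J+\kappa)+\kappa\le(1+3\varepsilon)JK. \tag{7}$$

*The shortfall.* The run ends in the labeled mode of the simulation, with some vector $y'$. Let $\Delta=\max_j(\rho x'(j)-y'(j))^+$.

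By induction on the steps, a coordinate with label $\ell$ always has a value in $[a_\ell,\ a_\ell+2\varepsilon d+D]$ in the simulation, and in $\rho$ times that interval in the run. This has two consequences. First, $\Delta\le2JK$ always. Second, in a regular round only kept arcs attain the minima, both in the simulation and in the run, because distinct $a_\ell$ in one block are more than $3D$ apart.

Suppose the round is good. Since $\mathrm{sp}(x')>4D$, some block ends with two labels, so more than $k$ labels are in use throughout. Coordinates with the same label differ by at most $3D$, so at each boundary they differ by at most $2\varepsilon d$.

Fix a label $\ell$ that is in use at the end. Its largest simulated value grows by at most $G_\ell+2\varepsilon d$ in a phase without exits, and by at most $d$ in any phase. Its least value in the run grows by at least $\tilde G_\ell$ in every phase. With $Y_\ell=\sum_{\text{phases}}(\rho G_\ell-\tilde G_\ell)$, a good round therefore has

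$$\Delta\le2\varepsilon K+2\varepsilon JK+KX+\max_\ell Y_\ell^+ .$$

Each term of $Y_\ell$ lies in $[-K,K]$ and has conditional mean at most $\varepsilon K$. Subtracting these means leaves a martingale of variance at most $JK^2$. Hence $\mathbb E\max_\ell Y_\ell^+\le\varepsilon JK+nK\sqrt J\le2\varepsilon JK$. Using $\kappa\le\varepsilon J$, we get

$$\mathbb E\Delta\le7\varepsilon JK+2JK\,\mathbb P(\text{bad}). \tag{8}$$

Finally, lower $y'$ to $\rho x'-\Delta$, whose spread is at most $\Lambda$. By (6),

$$\mathbb E\,h(q',\rho x')\le h(q,\rho x)+\mathbb E\Delta+c\,\mathbb E\tau .$$

Substitute (7) and (8), and divide by $\rho$. ■

**Choosing the scales.** We now prove the upper bound in (4). Let $x_0=0,x_1,\dots,x_T$ be generated by a deterministic policy that attains $v_T(q)$. For an offset $r\in\{0,\dots,N-1\}$ and $j\ge1$, put

$$d_j=KB^{\,r+(j-1)N},\qquad D_j=Jd_j,\qquad \rho_j=K/d_j,\qquad W_j=(\varepsilon d_j,\,8D_j].$$

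Let $Z_j$ count the times $t\in\{1,\dots,T\}$ at which two coordinates of one block differ by an amount in $W_j$, and let $Z=\sum_jZ_j$.

Since $8J=\varepsilon B$, the windows $W_j$ are disjoint over all $j$ and all $r$. At each time there are at most $n^2$ differences. Averaging over $r$, as in the shifting technique of Hochbaum and Maass (1985), we can fix an offset with

$$\mathbb EZ\le n^2T/N=\varepsilon^2T/J. \tag{9}$$

The quantities $\Lambda$, $c$ and $h$ do not depend on this choice.

**Cutting the horizon into rounds.** Put $D_0=\rho_0=1$ and $\Psi_j(q,x)=h(q,\rho_jx)/\rho_j$. We start at *level* 0. A round at level $j$ lasts $D_j$ steps, and is truncated if it would pass time $T$. After a round that ends before $T$, we raise the level by one if the spread exceeds $8D_{j+1}$. Otherwise we lower the level one unit at a time, for as long as it is some $i\ge1$ and the spread is at most $4D_i$.

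A round at level $j$ thus starts with spread at most $8D_{j+1}$, and $8\rho_jD_{j+1}\le\Lambda-JK$. For $j\ge1$, Lemma 2 applies with $d=d_j$. For $j=0$, inequality (6) says that $\Psi_0$ grows by at most $c$ in expectation.

Let $e_j$ be the number of moves from level $j-1$ up to level $j$. Before each such move, and since the previous one, the spread has risen from at most $4D_j$ to more than $8D_j$. This rise spends at least $4D_j$ times in $W_j$. Hence

$$\sum_{j\ge1}D_je_j\le Z/4. \tag{10}$$

There are three kinds of error to account for.

1. *Changes of level.* There are at most $2e_j$ moves between levels $j-1$ and $j$. Each occurs at spread at most $9D_j$, where both potentials are defined. By (5), it raises the potential by at most $9D_j+\kappa/\rho_j\le10D_j$. By (10), the total is at most $5Z$.

2. *Rounds at a level $j\ge1$ that are truncated or end with spread at most $4D_j$.* Each is followed by a move down from level $j$ or by the end of the horizon, so there are at most $e_j$ of them. Their nominal lengths $D_j$ sum to at most $Z/4$.

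3. *Rounds of full length with a boundary that is not separated.* Suppose two coordinates differ by an amount in $(2\varepsilon d_j,3D_j]$ at time $t$. Then $t>2\varepsilon d_j$. Following minimizing arcs backwards for $s$ steps changes this difference by at most $s$. So the last $\varepsilon d_j$ times up to $t$ are all counted in $Z_j$. Distinct boundaries of level $j$ are at least $d_j$ apart, and each belongs to at most two rounds of that level. These rounds therefore have total length at most $\sum_j2D_jZ_j/(\varepsilon d_j)=2JZ/\varepsilon$.

The potential starts at most $\kappa$ and ends at least $m(x_T)$. The nominal lengths of all rounds sum to at most $T+Z/4$. Adding the conditional bounds over the rounds gives

$$v_T(q)\le\kappa+(c+10\varepsilon)\Big(T+\frac{\mathbb EZ}{4}\Big)+2\Big(\frac14+\frac{2J}{\varepsilon}\Big)\mathbb EZ+5\,\mathbb EZ .$$

By (9), together with $\varepsilon\le1/10$ and $\kappa\le\varepsilon T$, the right side is at most $(c+16\varepsilon)T$. This proves (4) and Theorem 3. ■

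### 5.3 Policy generation

**Theorem 4** *Consider either the class of fact policies or the class of full policies. Given any model and a rational $\varepsilon>0$, one can compute a number within $\varepsilon$ of the long-run value $g$ of that class, and a finite-memory policy $\pi$ in the class with $\liminf_HV_H^\pi\ge g-\varepsilon$. The running time is bounded by a tower of exponentials of fixed height.*

**Proof** We form a system with one block. Its modes are the nonempty sets $q\subseteq\mathcal S$, and the coordinates of $q$ are its members. A control is a map $\sigma:q\to\mathcal A$, required to be constant in the case of fact policies. The next mode is $\bigcup_{s\in q}F(s,\sigma(s),\theta)$. There is an arc of weight $\mathcal R(s,\sigma(s),s')$ from $s$ to each $s'\in F(s,\sigma(s),\theta)$.

Start from $(\{s_0\},0)$. A deterministic policy of this system is a policy $\pi$ of the given class, and $x_t(s)$ is the least reward on a trajectory ending in $s$. Thus $\mathbb E\,m(x_H)=HV_H^\pi$.

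For fact policies the converse is immediate. Given a full policy $\pi$, keep for each $s$ in the current mode one trajectory of $\pi$ that ends in $s$ with reward $x_t(s)$. Let $\sigma(s)$ be the action of $\pi$ on that trajectory, and extend the kept trajectories along minimizing arcs. Then $m(x_H)$ is the reward of some trajectory of $\pi$, so $\mathbb E\,m(x_H)\ge HV_H^\pi$ for every $H$. It therefore suffices to solve the system.

Assume $\varepsilon<1$ and put $\delta=\varepsilon/2$. Take $T=T^*$ from Theorem 3, with $n=|\mathcal S|$ and $M=2^n$. Each MEC $C$ of the system is a communicating block system. Compute its values $v_T(q)$ by backward induction, and let $c_C=\min_{q\in C}v_T(q)/T$.

Now consider the finite MDP on the modes in which one may stop in any MEC $C$ and receive $c_C$, while never stopping pays 0. Its value $\tilde g$ and an optimal stationary policy are computable (Puterman, 2014).

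Follow that policy until it stops, say in $C$. From then on, repeatedly play an optimal $T$-step policy of $C$ for the current mode and the zero vector. This needs finite memory. By monotonicity, each repetition raises $m$ by at least $c_CT$ in conditional expectation. The resulting policy therefore has $\liminf_HV_H^\pi\ge\tilde g$.

Conversely, take any policy of the system. By Lemma 1(b), there is a time $t$ from which on an exit occurs with probability at most $\delta$. Let $c_t$ equal $c_C$ if the mode at time $t$ lies in a MEC $C$, and 0 otherwise. Then $\mathbb Ec_t\le\tilde g$. Except with probability $\delta$, the policy agrees from time $t$ on with one that stays in $C$. All coordinates of $x_t$ are at most $t$. By Theorem 3, for all large $H$,

$$\mathbb E\,m(x_H)\le t+(\tilde g+\delta)H+\delta H .$$

Hence $\tilde g\le g\le\tilde g+\varepsilon$. The bound on the running time follows from the bound on $T^*$. ■

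The restriction to point-valued facts cannot simply be dropped. If each stage has its own facts $[0,1]::f$, lower expectations are attained at extreme points, so the opponent in effect chooses a word in advance. Feed this word to a probabilistic automaton, and pay 1 at every stage unless the word has ended and been accepted. By the Fact, the long-run value is then not approximable, even with a single action.

### 5.4 How long is the long run?

For a fixed model, the proof uses a horizon $\exp(O(\varepsilon^{-4}\log(1/\varepsilon)))$. An exponential dependence on $1/\varepsilon$ cannot be avoided in general.

**Theorem 5** *There is a model with four states, two actions and one fair probabilistic fact whose long-run value over fact policies is $1/3$, while every fact policy has $V_H^\pi\le1/3-\Omega(1/\log H)$.*

**Proof** From $s_0$ the reachable set is $\{s_1,s_2,s_3\}$. The action $\mathsf{wait}$ leaves these three states unchanged, with rewards $1/3$, $0$ and $1$ respectively. On heads, the action $\mathsf{draw}$ leads from $s_1$ and $s_2$ to $\{s_1,s_3\}$, and from $s_3$ to $\{s_2\}$. On tails it leads from each state to $\{s_1,s_2,s_3\}$. All other rewards are 0. For convenience we multiply the rewards by 3.

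After the first step and after each draw, the configuration has the form $(z,z+b,z)$ for some *balance* $b\ge0$. Waiting $t$ steps raises the minimum by $y=\min(t,b)$ and wastes $u=t-y$ steps. The next draw sets the balance to $2y+3u$ or to 0, with equal probabilities. The rate is therefore at most 1.

To approach 1, wait one step and draw. Then, while heads come up and at most $k$ times, wait for as many steps as the balance created in this cycle, and draw again. A cycle has expected gain $3k/2$ and at most 3 other steps in expectation. Repeating it gives a rate of at least $k/(k+2)$.

For horizon $H$, let $\varphi(b)=b\log_2(9H/b)$, with $\varphi(0)=0$. Balances lie in $[0,3H]$, where $\varphi$ is increasing and subadditive. Since $y+\varphi(2y)/2=\varphi(y)$,

$$y+\tfrac12\varphi(2y+3u)\le\varphi(b)+\tfrac32\,u\log_2(9H).$$

Sum this over the waiting periods and take expectations. We obtain $\mathbb E\sum y\le\frac32\log_2(9H)\,\mathbb E\sum u$. As $\sum y+\sum u\le H$, the expected gain is at most $H-H/(1+\frac32\log_2(9H))$. ■

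## 6. Conclusion

We applied the credal semantics to whole plans, for finite programs with point-valued facts, and obtained:

- undecidability of every nontrivial approximation of the long-run value when policies observe only the states, and NEXP-completeness at horizon two;
- an algorithm for the long-run value and for near-optimal finite-memory policies whenever policies observe the facts; and
- an effective convergence theorem for communicating controlled random min-plus systems, in which the horizon must in general be exponential in the inverse accuracy.

Three questions remain open. We do not know the exact complexity of the problem solved in Theorem 4. We do not know whether logarithmic convergence also occurs for full policies. Finally, it would be useful to have syntactic conditions on a program under which the Bellman equation (2) already gives the credal value.
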